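# CLASS COUNTS AND THE BRANCHING OF COLOR REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of rounds of color refinement is the depth that message passing needs. We show that the number of classes gained in each round measures nonlinearity. A round that gains $d$ classes can be carried out in degree $d$, and for every sequence of gains some graph needs the full degree in all rounds before the last. This determines exactly which classes of trees, closed under topological minors, capture color refinement on graphs with $m$ stable classes. The smallest tree that distinguishes two such graphs has $\Theta(3^{m/3})$ edges in the worst case, and we give the exact number for every $m\ge4$. For networks with global filters we find the exact depth under every schedule of polynomial activations. Squares need $\lfloor(2m-1)/3\rfloor$ layers, while cubes need $\lfloor m/2\rfloor$, as few as arbitrary functions.

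## 1 INTRODUCTION

A run of color refinement (1-WL) leaves a short record, the number of classes after each round. Usually only its length is read. That length is the depth a message-passing network needs (Morris et al., 2019; Xu et al., 2019), and on $n$ vertices it can reach $n-1$ (Kiefer & McKay, 2020). Length stops being the right measure once a layer may apply any polynomial in the adjacency matrix. Anonymous (2027) proves that such networks need $\lfloor m/2\rfloor$ layers in the worst case over graphs with $m$ stable classes. That paper traces these layers to *naming*, the conversion of filtered values into indicator vectors of classes.

On its extremal graph, the *paired tail*, the number two appears three times. The class counts $1,3,5,\dots$ grow by two, an activation of degree two does all the naming, and the rooted trees whose homomorphism counts give the coloring need twice as many leaves for each further layer. One might guess that the paired tail is the hardest graph in the last two respects as well. Behind that guess is a more basic question:

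> *What do the class counts of color refinement say about the nonlinearity that a graph needs?*

They determine its worst case, round by round. A gain of $d$ classes corresponds to an activation of degree $d$ and to a tree vertex with $d$ children. The guess is then false, because the hardest graphs gain three classes at a time. Three classes can cost two squarings, and they can triple a tree, which beats doubling since $3^{1/3}>2^{1/2}$. Table 1 lists the resulting values.

| Worst case over graphs with $m\ge4$ stable classes | Anonymous (2027) | This paper |
|---|---|---|
| Layers, quadratic activations | $\lfloor m/2\rfloor$ to $m-2$ | $\lfloor(2m-1)/3\rfloor$ |
| Layers, cubic activations | not considered | $\lfloor m/2\rfloor$ |
| Layers, normalized filters | $\lfloor m/2\rfloor-1$ to $\lfloor(m-1)/2\rfloor$ | $\lfloor(m-1)/2\rfloor$ |
| Leaves needed to separate two vertices | $2^{\lfloor m/2\rfloor-1}$ to $2^{m-3}$ | $g(m-2)$ |
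| Edges needed to distinguish two graphs | not considered | $5\nu(m-3)$ |

Table 1: Exact worst cases. The sequences $g$ and $\nu$ of Section 3.3 both grow as $\Theta(3^{m/3})$.

### 1.1 Our Results

The *profile* of a graph is the sequence $d=(d_1,\dots,d_s)$, where round $i$ of color refinement increases the number of classes by $d_i$. It is a composition of $m-1$, that is, a sequence of positive integers with that sum. Let $T(d)$ be the rooted tree of height $s$ in which all leaves have depth $s$ and each vertex of height $i$ has $d_i$ children.

**Theorem** (Informal version of Theorem 1). *On a graph with profile $d$, homomorphism counts from the topological minors of $T(d_1,\dots,d_{s-1},1)$ induce the stable coloring. For every $d$, some graph with profile $d$ has two differently colored vertices that only trees containing this whole tree can separate. The same holds for distinguishing two graphs, with two unrooted trees per composition in place of one rooted tree.*

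Worst-case questions about graphs thereby become optimization problems over compositions of $m-1$, for every tree parameter that is monotone under topological minors. We solve them for the numbers of leaves and edges (Corollary 1). For two $n$-vertex graphs that color refinement distinguishes, a tree with at most $3.1\cdot3^{n/3}$ edges is always a witness, and $2^{\Omega(n)}$ edges can be necessary (Corollary 2).

The same graphs settle the depth of polynomial networks. Let $L$ filter layers be separated by activations of prescribed degrees, and let $\alpha$ be the largest number of pairwise nonconsecutive quadratic activations. This architecture can compute the stable coloring of every graph with $m$ classes exactly when
$$m\le 2L+1-\alpha$$
(Theorem 2). Degrees above three never improve the worst case.

### 1.2 Related Work

**Depth and activations.** The closest work is Anonymous (2027). From it we take the network model, the multiplicative depth, the leaf budget and the realization of a matrix by a graph. Our Equation (2) extends its paired tail to all profiles. The new ingredient is a coupling vector that annihilates every power of the newest feature below the $d_i$-th. Khalife & Basu (2023) study a different limitation of polynomial activations, for networks whose size does not grow with the graph.

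**Restricted classes of trees.** Color refinement distinguishes two graphs exactly when some tree has different homomorphism counts into them (Dvořák, 2010; Dell et al., 2018). Trees of bounded degree do not suffice (Grohe et al., 2022; Roberson, 2022). Neuen & Seppelt (2026) prove that every union-closed class of forests closed under topological minors is homomorphism distinguishing closed, so no proper such class suffices on all graphs. Theorem 1 gives the exact number of stable classes at which it first fails.

**Witness size.** For patterns of treewidth $k$, Seppelt (2024) bounds the smallest witness by $2^{O(n^{k+1})}$, and Černý & Seppelt (2025) obtain such bounds from tree automata. For $k\ge3$, Lichter & Vinall-Smeeth (2026) prove a lower bound of $2^{\Omega(n^{k/2})}$. Curticapean et al. (2026) place the worst case between $2^{\Omega(n^{k-1})}$ and $2^{O(n^{k-1}\log n)}$. We treat $k=1$, where a dimension count gives $2^{O(m)}$, and find the value itself.

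**Classical ingredients.** A measure with $d+1$ atoms on the line is determined among such measures by its moments up to order $2d+1$. The one-round case of Theorem 1(b) is essentially this fact. Its sharpness uses integers with equal power sums, as in the Prouhet–Tarry–Escott problem, a device that Grohe et al. (2022) use against trees of bounded degree. The sequence $g$ is the extremal function of Moon & Moser (1965).

## 2 PRELIMINARIES AND THE NETWORK MODEL

This section introduces profiles, the trees attached to them, and networks with activations of bounded degree.

**Color refinement and profiles.** Graphs are finite, simple and nonempty, and $A$ is the adjacency matrix. We write $\mathbf 1_D$ for the indicator of a set $D$, $\mathbf 1$ for the all-ones vector, and $\mathbb K^\pi$ for the real vectors constant on the classes of a partition $\pi$. A family $Z$ of vectors *induces* the partition $\pi_Z$ in which two points share a class when every member of $Z$ agrees on them. Products of vectors are entrywise. For subspaces, $ZZ'$ is the span of the products and $Z^k$ is the $k$-fold product, with $Z^0=\operatorname{span}\{\mathbf 1\}$. If $\mathbf 1\in Z$, these powers increase with $k$, and $Z^\infty$ denotes their union.

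Color refinement produces partitions $\chi_0,\chi_1,\dots$, where $\chi_0$ has one class and $\chi_i$ is induced by $U_{i-1}+AU_{i-1}$, with $U_i=\mathbb K^{\chi_i}$. The first $\chi_s$ that equals $\chi_{s+1}$ is the *stable coloring*, and $m=|\chi_s|$.

**Definition 1.** The *profile* of a graph with $m\ge2$ is $d=(d_1,\dots,d_s)$, where $d_i=|\chi_i|-|\chi_{i-1}|$.

Put $Y_0=\operatorname{span}\{\mathbf 1\}$ and $Y_i=Y_0+AU_{i-1}$. Then $Y_{i-1}\subseteq Y_i\subseteq U_i$, and $Y_i$ induces $\chi_i$. Indeed, vertices that agree on $Y_i$ agree on $AU_{i-1}$ and on $Y_{i-1}$, hence by induction on $U_{i-1}$.

For two graphs $G$ and $H$, call a subset of their disjoint union *balanced* if it has equally many vertices in each. Color refinement *distinguishes* $G$ and $H$ if, run on the union, it produces an unbalanced class. The run on the union restricts to the separate runs on $G$ and $H$.

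**Trees.** The *branches* of a rooted tree are the subtrees rooted at the children of its root. We write $[S_1,\dots,S_k]$ for the tree with branches $S_1,\dots,S_k$. The vector $h_T$ counts, at each vertex $v$, the homomorphisms from $T$ that send the root to $v$. Thus
$$h_{[S_1,\dots,S_k]}=\prod_{j=1}^k Ah_{S_j},\qquad \hom(T,G)=\langle\mathbf 1,h_T\rangle,$$
and $h_T\in U_i$ whenever $T$ has height at most $i$. A tree *distinguishes* $G$ and $H$ if $\hom(T,G)\ne\hom(T,H)$. In that case color refinement does too, since $h_T$ is constant on the stable classes of the union.

A tree $T$ *contains* $S$, written $S\preceq T$, if some subtree of $T$ is a subdivision of $S$. We also call $S$ a *topological minor* of $T$. For rooted trees, the root of $S$ must be the vertex of that subtree nearest to the root of $T$. A rooted tree contains whatever one of its branches contains. If $k$ distinct branches contain $S_1,\dots,S_k$ respectively, then the tree contains $[S_1,\dots,S_k]$.

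Let $T()$ be a single vertex, and let $T(d_1,\dots,d_i)$ have $d_i$ branches, each equal to $T(d_1,\dots,d_{i-1})$. When $d$ is fixed we abbreviate this tree to $T_i$. A composition $d=(d_1,\dots,d_s)$ determines three further trees:

- the rooted tree $\mathsf R(d)=T(d_1,\dots,d_{s-1},1)$;
- the unrooted tree $\mathsf V(d)=T(d_1,\dots,d_{s-1},2d_s+1)$, centered at a vertex;
- the unrooted tree $\mathsf E(d)$, centered at an edge that joins the roots of two copies of $T(d)$.

**The network model.** We keep the filters of Anonymous (2027) and restrict the maps between them.

**Definition 2.** A *schedule* for $L\ge1$ layers is a sequence $k=(k_1,\dots,k_{L-1})$ with entries in $\{2,3,\dots,\infty\}$. A *network with schedule $k$* computes
$$H^{(1)}=\sum_l A^l\,\mathbf 1\,\Theta_{0,l},\qquad H^{(t+1)}=\sum_l A^l\,\phi_t(H^{(t)})\,\Theta_{t,l}\quad(1\le t<L).$$
The sums are finite. The activation $\phi_t$ applies to every row one polynomial map of degree at most $k_t$, or one arbitrary map if $k_t=\infty$. Widths, weights and activations may depend on the graph. The schedule *suffices* for a graph if the columns of $H^{(L)}$ induce its stable coloring for some such network.

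Write $\mathcal C(Z)=\sum_{l\ge0}A^lZ$, and set
$$X_1=\mathcal C(Y_0),\qquad X_{t+1}=\mathcal C\big(X_t^{k_t}\big).$$
By interpolation (Lemma 1 below), $X_t^\infty=\mathbb K^{\pi_{X_t}}$. Hence the columns of $H^{(t)}$ always lie in $X_t$, and a wide enough network makes them span it. So $k$ suffices exactly when $X_L$ induces the stable coloring. In the notation of Anonymous (2027), the least sufficient $L$ is the walk-refinement number $\tau$ when all $k_t=\infty$. When all $k_t=2$ it is $d_\odot+1$, where $d_\odot$ is the multiplicative depth.

## 3 THE UNAVOIDABLE TREES

Here we prove the classification. Section 3.1 bounds the branching by interpolation, Section 3.2 builds graphs that need all of it, and Section 3.3 optimizes over profiles.

**Theorem 1.** *Let $m\ge2$.*

*(a) Let $\mathcal F$ be a class of rooted trees closed under topological minors. The vectors $h_T$ with $T\in\mathcal F$ induce the stable coloring of every graph with $m$ stable classes if and only if $\mathsf R(d)\in\mathcal F$ for every composition $d$ of $m-1$.*

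*(b) Let $\mathcal F$ be a class of trees closed under topological minors. Consider pairs of graphs that have at most $m$ stable classes each and are distinguished by color refinement. Every such pair is distinguished by a member of $\mathcal F$ if and only if $\mathsf V(d),\mathsf E(d)\in\mathcal F$ for every composition $d$ of $m-1$.*

The conditions are sufficient by Propositions 1 and 2. They are necessary by Proposition 4, because a closed class that omits a tree has no member containing it.

### 3.1 The Profile and the Upper Bound

Interpolating an indicator against all other classes can take degree $m-1$. We save by ignoring every class on which nothing happens in the current round.

**Lemma 1.** *Let $\mathbf 1\in Y'\subseteq Y$ be subspaces, and let $C_1,\dots,C_c$ be distinct classes of $\pi_{Y'}$. Suppose that $C_1$ consists of $k$ classes of $\pi_Y$, one of which is $D$. Then some $f\in Y^{c+k-2}$ agrees with $\mathbf 1_D$ on $C_1\cup\dots\cup C_c$.*

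*Proof.* For each $j\ge2$, some vector of $Y'$ equals $1$ on $C_1$ and $0$ on $C_j$. For each of the $k-1$ classes $D'\ne D$ inside $C_1$, some vector of $Y$ equals $1$ on $D$ and $0$ on $D'$. Let $f$ be the product of these $c+k-2$ vectors. □

**Proposition 1.** *On a graph with profile $d$,*
$$U_i=U_{i-1}+Y_i^{d_i}\qquad(1\le i\le s).$$
*Consequently the $h_T$ with $T\preceq T_i$ span $U_i$, and the $h_T$ with $T\preceq\mathsf R(d)$ induce the stable coloring.*

*Proof.* The right side lies in $U_i$. Conversely, let $D$ be a class of $\chi_i$ that is not a class of $\chi_{i-1}$. Let $C_1\supseteq D,C_2,\dots,C_c$ be the classes of $\chi_{i-1}$ that split in round $i$, into $k_1,\dots,k_c\ge2$ parts. Then
$$d_i=\sum_j(k_j-1)\ge c+k_1-2.$$
Lemma 1, applied to $Y_{i-1}\subseteq Y_i$, gives $f\in Y_i^{d_i}$ such that $f-\mathbf 1_D$ vanishes on every class that splits. This difference lies in $U_i$, so it is constant on every class that does not split. Hence it lies in $U_{i-1}$, which proves the identity.

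Suppose inductively that the $h_S$ with $S\preceq T_{i-1}$ span $U_{i-1}$. Then $Y_i$ is spanned by $\mathbf 1$ and the corresponding $h_{[S]}$. So $Y_i^{d_i}$ is spanned by vectors $h_{[S_1,\dots,S_k]}$ with $k\le d_i$ and all $S_j\preceq T_{i-1}$, and $T_i$ contains each of these trees. This completes the induction. Finally, $Y_s$ induces the stable coloring, and the trees that span it are contained in $[T_{s-1}]=\mathsf R(d)$. □

For two graphs, the profile of the union may sum to $2m-1$, so Proposition 1 alone would lose a factor of two in the exponent. We avoid the loss because the two runs coincide until the round that distinguishes them.

**Proposition 2.** *Let $G$ and $H$ have at most $m$ stable classes each, where $m\ge2$, and let color refinement distinguish them. Then a topological minor of $\mathsf V(d)$ or $\mathsf E(d)$ distinguishes them, for some composition $d$ of $m-1$.*

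*Proof.* Work on the disjoint union and put $\delta(f)=\sum_{v\in V(G)}f_v-\sum_{v\in V(H)}f_v$. Then $\delta(h_T)=\hom(T,G)-\hom(T,H)$. Let $t$ be least such that $\chi_t$ has an unbalanced class. If $t=0$, the one-vertex tree distinguishes the graphs, so assume $t\ge1$.

Balanced classes meet both graphs. Hence $G$, $H$ and their union have the same gains $d_1,\dots,d_{t-1}$ before round $t$, and these are positive because $\chi_t\ne\chi_{t-1}$. Let $e,e'\ge0$ be the gains of $G$ and $H$ in round $t$. Then
$$d_1+\dots+d_{t-1}+\max(e,e')\le m-1.$$

*Case 1: $\delta(x\cdot Ay)\ne0$ for some $x,y\in U_{t-1}$.* By Proposition 1 we may take $x=h_S$ and $y=h_{S'}$ with $S,S'\preceq T_{t-1}$. Joining the roots of $S$ and $S'$ gives a distinguishing tree contained in $\mathsf E(d_1,\dots,d_{t-1})$. For $t=1$ this tree is a single edge.

*Case 2: all these values vanish.* Then $\delta(\mathbf 1_C\,y)=0$ for every class $C$ of $\chi_{t-1}$ and every $y\in Y_t$. Let $C_1,\dots,C_c$ be the classes of $\chi_{t-1}$ that include an unbalanced class of $\chi_t$. Say round $t$ cuts $C_j\cap V(G)$ into $1+e_j$ parts and $C_j\cap V(H)$ into $1+e_j'$ parts.

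We claim that $e_j+e_j'\ge1$. Otherwise every $y\in Y_t$ is constant on both halves of $C_j$. The two constants agree, since the halves have equal size and $\delta(\mathbf 1_{C_j}y)=0$. Then $C_j$ is itself a balanced class of $\chi_t$, contrary to its choice.

The class $C_1$ consists of $k\le e_1+e_1'+2$ classes of $\chi_t$, so the claim gives
$$c+k-2\le1+\sum_j(e_j+e_j')\le2\max(e,e')+1,\qquad\max(e,e')\ge1.$$
Apply Lemma 1 to $Y_{t-1}\subseteq Y_t$ and an unbalanced class $D\subseteq C_1$. The resulting $f$ is constant on the classes of $\chi_t$, and those outside $C_1\cup\dots\cup C_c$ are balanced. Hence $\delta(f)=\delta(\mathbf 1_D)\ne0$. Expanding $f$ as in Proposition 1 yields a distinguishing tree with at most $2\max(e,e')+1$ branches, each contained in $T_{t-1}$. This tree is contained in $\mathsf V(d_1,\dots,d_{t-1},\max(e,e'))$.

In either case, raising the last entry until the sum is $m-1$ only enlarges the containing tree. A single vertex or edge is contained in every $\mathsf E(d)$. □

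### 3.2 Splitting Schemes

We now arrange that each round creates a single new feature, and that the next round can be reached only through the highest power of that feature.

**Definition 3.** Let $d$ be a composition of $m-1$. A *splitting scheme* for $d$ is a finite set $\Omega$ with vectors $b_1,\dots,b_s\in\mathbb Z^\Omega$ of the following kind. Let $P_i$ be the partition induced by $b_1,\dots,b_i$, with $P_0=\{\Omega\}$. Then $b_i$ vanishes outside one class $C_i$ of $P_{i-1}$, takes exactly $d_i+1$ values on $C_i$, and has coordinate sum zero.

Every $d$ has a scheme on $m$ points. Start from $C_1=\Omega$, split $d_i$ singletons off $C_i$, and let $C_{i+1}$ be the rest. Any integer function on $C_i$ with these level sets can be centered and scaled to give $b_i$.

For $1\le i\le s$ and $k\ge0$ put
$$F_{i,k}=\mathbb K^{P_{i-1}}+\operatorname{span}\{b_i,b_i^2,\dots,b_i^k\}.$$
The vectors $\mathbf 1_{C_i},b_i,\dots,b_i^{d_i}$ are independent by Vandermonde's determinant. So $F_{i,k}=\mathbb K^{P_i}$ for $k\ge d_i$, and $F_{i,d_i-1}$ is a hyperplane in $\mathbb K^{P_i}$. Multiplying $b_i$ by a vector of $\mathbb K^{P_{i-1}}$ only rescales it, and therefore
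$$F_{i,k}\,F_{i,l}\subseteq F_{i,k+l}.\tag{1}$$

Let $a_i$ be a nonzero integer vector of $\mathbb K^{P_i}$ orthogonal to $F_{i,d_i-1}$, and put $a_0=\mathbf 1$. For $i\ge1$, both $a_i$ and $b_i$ lie in $\mathbb K^{P_i}$ and are orthogonal to $\mathbb K^{P_{i-1}}$. Define
$$B=c\,\mathbf 1\mathbf 1^{\mathsf T}+\sum_{j=1}^{s}\big(a_{j-1}b_j^{\mathsf T}+b_ja_{j-1}^{\mathsf T}\big).\tag{2}$$
The paired tail is the case $b_j=e_{2j-1}-e_{2j}$, with $e_u$ the standard basis vectors. We also need two variants. One is $B'=B+a_sa_s^{\mathsf T}$. The other, $B^-$, is Equation (2) with $-b_s$ in place of $b_s$.

Choose the integer $c$ so that all three matrices have entries at least $2$. Each is then realized by a connected simple graph, with the matrix playing the role of $A$ and all homomorphism counts of trees multiplied by a common factor (Appendix A). We therefore compute with the matrices.

Call a matrix $M$ *slow* if $MF_{i,d_i-1}\subseteq F_{i,1}$ for all $1\le i\le s$. Slow matrices form a linear space.

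**Proposition 3.** *The matrices $\mathbf 1\mathbf 1^{\mathsf T}$, $a_{j-1}b_j^{\mathsf T}$, $b_ja_{j-1}^{\mathsf T}$ and $a_sa_s^{\mathsf T}$ are slow. On each of $B$, $B'$ and $B^-$, color refinement runs through $P_0,\dots,P_s$ and stops, so the profile is $d$.*

*Proof.* Let $f\in F_{i,d_i-1}$. For $j\le i$, the vectors $\mathbf 1$, $a_{j-1}$ and $b_j$ lie in $F_{i,1}$. For $j>i$, both $a_{j-1}$ and $b_j$ are orthogonal to $f$, and so is $a_s$. This proves slowness.

Let $M$ be one of the three matrices. Slowness gives $M\mathbb K^{P_{i-1}}\subseteq F_{i,1}$. Moreover $Ma_{i-1}\equiv\pm\|a_{i-1}\|^2b_i$ modulo $\mathbb K^{P_{i-1}}$. Hence $\mathbb K^{P_{i-1}}+M\mathbb K^{P_{i-1}}=F_{i,1}$, and this space induces $P_i$. The image of $M$ lies in $\mathbb K^{P_s}$, so $P_s$ is stable. □

The next lemma allows a different matrix on every edge, so that we can later exchange one graph for another a step at a time.

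**Lemma 2.** *Assign a slow matrix to each edge of a rooted tree $T$, and evaluate recursively by $h_{[S_1,\dots,S_k]}=\prod_jM_jh_{S_j}$, where $M_j$ belongs to the edge above $S_j$. For $1\le i\le s$, if $T$ does not contain $T_i$, then $h_T\in F_{i,d_i-1}$.*

*Proof.* We induct on the size of $T$, for all $i$ at once. No branch contains $T_i$, so by induction and slowness every factor $M_jh_{S_j}$ lies in $F_{i,1}$. At most $d_i-1$ branches contain $T_{i-1}$. Any other branch forces $i\ge2$, and its factor lies in $F_{i-1,1}\subseteq F_{i,0}$. Equation (1) places the product in $F_{i,d_i-1}$. The empty product $\mathbf 1$ lies there too. □

**Proposition 4.** *For every composition $d$ there is a splitting scheme with the following properties.*

*(a) A rooted tree that does not contain $\mathsf R(d)$ separates no two of the $d_s+1$ stable classes of $B$ inside $C_s$.*

*(b) Some tree distinguishes $B$ and $B'$, and every such tree contains $\mathsf E(d)$.*

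*(c) Some tree distinguishes $B$ and $B^-$, and every such tree contains $\mathsf V(d)$.*

*Proof.* *The scheme.* Put $q=2d_s+1$. Take any scheme and replace each point by $2^{q-1}$ copies, so that $|C_s|=\kappa2^{q-1}$ for an integer $\kappa$. Redefine $b_s$ to take the value $q-2j$ on $\kappa\binom qj$ points of $C_s$, for $j=0,2,\dots,2d_s$. For odd $k$, the substitution $j\mapsto q-j$ gives
$$\langle\mathbf 1,b_s^k\rangle=\frac\kappa2\sum_{j=0}^q(-1)^j\binom qj(q-2j)^k.$$
This is a $q$-th finite difference of a polynomial of degree $k$. Therefore
$$\langle\mathbf 1,b_s^k\rangle=0\ \text{ for odd }k<q,\qquad\langle\mathbf 1,b_s^q\rangle\ne0.\tag{3}$$
In particular $b_s$ has sum zero, and we still have a scheme for $d$.

*Part (a).* If $T$ does not contain $\mathsf R(d)$, then no branch contains $T_{s-1}$. For $s=1$ there are no branches. For $s\ge2$, Lemma 2 and slowness put every factor of $h_T$ in $F_{s-1,1}\subseteq\mathbb K^{P_{s-1}}$. In both cases $h_T$ is constant on $C_s$.

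*Part (b).* Start with $B$ on all edges of a tree $T$, and replace it by $B'$ on one edge at a time. Each replacement changes the count by $\langle a_s,h_S\rangle\langle a_s,h_{S'}\rangle$. Here $S$ and $S'$ are the two sides of the edge, rooted at its ends and evaluated with their current matrices. If $T$ does not contain $\mathsf E(d)$, then one side does not contain $T_s$, and its vector is orthogonal to $a_s$ by Lemma 2. So the count never changes.

To find a distinguishing tree, note that $B$ and $B'$ agree on $\mathbb K^{P_{s-1}}$. Trees of height at most $s$ therefore have the same vectors under both, and these vectors span $\mathbb K^{P_s}$ by Proposition 1. Choose such a tree $S$ with $\langle a_s,h_S\rangle\ne0$. Joining the roots of two copies of $S$ gives counts that differ by $\langle a_s,h_S\rangle^2$.

*Part (c).* Let $B_0$ be Equation (2) without the term $j=s$. Its image lies in $\mathbb K^{P_{s-1}}$. Given a sign $\epsilon_v$ at each vertex of $T$, put
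$$\eta(\epsilon)=\sum_{\varphi:V(T)\to\Omega}\ \prod_{vw\in E(T)}\big(B_0+\epsilon_v\,b_sa_{s-1}^{\mathsf T}+\epsilon_w\,a_{s-1}b_s^{\mathsf T}\big)_{\varphi(v),\varphi(w)}.$$
Each factor is independent of the order of $v$ and $w$, and each matrix is slow. Taking all signs positive gives the count for $B$, and taking all signs negative gives the count for $B^-$.

Suppose that $T$ does not contain $\mathsf V(d)$, and root it at an arbitrary vertex $v$. A branch $S$ contributes the factor
$$u_S+\epsilon_v\langle a_{s-1},h_S\rangle\,b_s,$$
where $u_S\in\mathbb K^{P_{s-1}}$ and neither $u_S$ nor $h_S$ depends on $\epsilon_v$. By Lemma 2, the inner product vanishes unless $S$ contains $T_{s-1}$. At most $q-1$ branches do. The product of the factors thus has the form
$$u+\sum_{k=1}^{q-1}\gamma_k\,\epsilon_v^k\,b_s^k,$$
with the vector $u$ and the scalars $\gamma_k$ independent of $\epsilon_v$. Its coordinate sum is $\eta(\epsilon)$, which by Equation (3) does not depend on $\epsilon_v$. Since $v$ was arbitrary, $\eta$ is constant and the two counts agree.

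It remains to find a distinguishing tree. Trees of height at most $s-1$ have the same vectors under $B$ and $B^-$. This is trivial for $s=1$, and otherwise holds because both matrices agree with $B_0$ on $\mathbb K^{P_{s-2}}$. These vectors span $\mathbb K^{P_{s-1}}$, which contains $a_{s-1}$ and $B_0a_{s-1}$. Now
$$Ba_{s-1}-B_0a_{s-1}=\|a_{s-1}\|^2b_s,\qquad B^-a_{s-1}-B_0a_{s-1}=-\|a_{s-1}\|^2b_s.$$
So one formal linear combination of rooted trees evaluates to $b_s$ under $B$ and to $-b_s$ under $B^-$. Its $q$-th power, formed by identifying roots, has counts $\pm\langle\mathbf 1,b_s^q\rangle$. These differ by Equation (3), so some tree in the expansion distinguishes the two matrices. □

### 3.3 Consequences for Witnesses

Let $g(r)$ be the largest product of positive integers with sum at most $r$. For $r\ge2$ it equals $3^{r/3}$, $4\cdot3^{(r-4)/3}$ or $2\cdot3^{(r-2)/3}$, according as $r\equiv0,1,2\pmod3$. Define
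$$\nu(0),\dots,\nu(7)=1,2,3,5,7,11,16,23,\qquad\nu(r)=3\nu(r-3)+1\quad(r\ge8).$$
The *leaf budget* of a graph is the least $\lambda$ such that the rooted trees with at most $\lambda$ childless vertices induce its stable coloring.

**Corollary 1.** *Let $m\ge4$.*

*(a) The largest leaf budget of a graph with $m$ stable classes is $g(m-2)$.*

*(b) If color refinement distinguishes two graphs with at most $m$ stable classes each, then a tree with at most $5\nu(m-3)$ edges distinguishes them. For some such pair of connected graphs, no smaller tree does.*

*Proof.* Bounding the number of leaves or edges defines a class closed under topological minors, so Theorem 1 applies. The tree $\mathsf R(d)$ has $d_1\cdots d_{s-1}$ leaves, and these factors range over all sequences of positive integers with sum at most $m-2$. This gives (a). The largest of the trees $\mathsf V(d)$ and $\mathsf E(d)$ has $5\nu(m-3)$ edges (Lemma B.1), which gives (b). □

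General patterns behave differently for step graphons: one with $m$ parts is determined by the densities of graphs with at most $4m^2-m$ vertices (Grzesik et al., 2023). For trees, the exponential growth persists when the inputs are measured by their order.

**Corollary 2.** *Over pairs of $n$-vertex graphs that color refinement distinguishes, the smallest distinguishing tree has $2^{\Theta(n)}$ edges in the worst case. For $n\ge4$ it has at most $3.1\cdot3^{n/3}$ edges.*

*Proof.* The upper bound is Corollary 1(b) with $m=n$, together with Lemma B.1. For even $m$, Proposition C.1 realizes $B$ and $B'$ with profile $d=(2,\dots,2,1)$ on at most $228m$ vertices. The proof of Proposition 4(b) holds for every scheme, and $\mathsf E(d)$ has $2^{m/2}$ leaves. Pad both graphs to $n$ vertices with isolated vertices. This changes only the count of the one-vertex tree, equally in both. □

## 4 THE DEGREE OF THE ACTIVATION

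Squares already fall behind on five classes. Take $x=(0,4,3,1,1)$, $a=(-1,1,-2,1,1)$ and $b=e_4-e_5$, and realize the matrix
$$x\mathbf 1^{\mathsf T}+\mathbf 1x^{\mathsf T}+ab^{\mathsf T}+ba^{\mathsf T}=\begin{pmatrix}0&4&3&0&2\\4&8&7&6&4\\3&7&6&2&6\\0&6&2&4&2\\2&4&6&2&0\end{pmatrix},$$
whose profile is $(3,1)$. The first layer spans $\mathbf 1$ and $x$. Both $a$ and $b$ are orthogonal to $\mathbf 1$, $x$ and $x^2$, so filtering after a square finds nothing new. On the other hand $\langle a,x^3\rangle=12$, so filtering after a cube produces $b$. The graph needs two layers with cubes and three with squares.

For a schedule $k$, let $\alpha(k)$ be the largest size of a set of positions $t$ with $k_t=2$, no two of them consecutive.

**Theorem 2.** *A schedule $k$ for $L$ layers suffices for every graph with $m\ge2$ stable classes if and only if $m\le2L+1-\alpha(k)$. The worst-case depth is therefore $\lfloor m/2\rfloor$ if all degrees are at least three, and $\lfloor(2m-1)/3\rfloor$ if all are two. Equivalently, the largest multiplicative depth is $\lfloor2(m-2)/3\rfloor$.*

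We first settle each profile separately. Say that $k$ *covers* a sequence $(r_1,\dots,r_p)$ if an initial part of $k$ can be cut into $p$ consecutive blocks such that the $i$-th has product at least $r_i$. Blocks may be empty, with product $1$. Covering can be tested greedily, by closing each block as soon as its product is large enough.

**Proposition 5.** *A schedule suffices for every graph with profile $d$ if and only if it covers $(d_1,\dots,d_{s-1})$. The matrix $B$ of any scheme for $d$ defeats every schedule that does not.*

*Proof.* Suppose that $k$ covers the sequence. We have $U_0+Y_1\subseteq X_1$. Assume $U_{i-1}+Y_i\subseteq X_t$, and let $k_t,\dots,k_{t'-1}$ be the $i$-th block. Then $X_{t'}\supseteq X_t^{d_i}\supseteq U_i$ by Proposition 1. Being invariant under $A$, the space $X_{t'}$ also contains $Y_{i+1}$. After $s-1$ blocks we obtain $Y_s\subseteq X_L$. As $X_L\subseteq U_s$, the schedule suffices.

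Now suppose that $k$ does not cover the sequence, and work on $B$. After the greedy test has read $k_1,\dots,k_{t-1}$, let $i\le s-1$ be the index of its open block, and let $r<d_i$ be the current product of that block. We claim that $X_t\subseteq F_{i,r}$.

Every $F_{i,r}$ with $1\le r<d_i$ contains $\mathbf 1$ and is invariant under $B$, by slowness. This gives the claim for $t=1$. If it holds for $t$, then $X_t^{k_t}\subseteq F_{i,rk_t}$ by Equation (1). When $rk_t<d_i$, this space is invariant and is the one claimed for $t+1$. Otherwise it equals $\mathbb K^{P_i}$, which lies in the invariant space $F_{i',1}$ of the next open block $i'$. The claim follows, so $X_L\subseteq\mathbb K^{P_{s-1}}$ and the class $C_s$ is never split. □

*Proof of Theorem 2.* By Propositions 3 and 5, the schedule suffices for all graphs with $m$ classes exactly when it covers every sequence of positive integers with sum at most $m-2$. We show that the least sum of an uncovered sequence is $2L-\alpha(k)$.

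Take an uncovered sequence $(r_1,\dots,r_p)$ of least sum. All its entries are at least $2$, and its proper prefixes are covered. The greedy test cuts $\{1,\dots,L\}$ into $p$ nonempty intervals, where the extra position $L$ is attached to the last, unfinished block. In the $i$-th interval, the product of the degrees at all positions but the last is less than $r_i$. Let $\ell$ be the length of that interval.

- If $\ell=1$, then $r_i\ge2=2\ell$.
- If $\ell\ge2$ and the first degree is at least $3$, then $r_i\ge3\cdot2^{\ell-2}+1\ge2\ell$.
- If $\ell\ge2$ and the first degree is $2$, then $r_i\ge2^{\ell-1}+1\ge2\ell-1$.

Intervals of the third kind start at pairwise nonconsecutive quadratic positions, so there are at most $\alpha(k)$ of them. Hence $\sum_ir_i\ge2L-\alpha(k)$.

For equality, choose $\alpha(k)$ pairwise nonconsecutive quadratic positions $t$. Cut $\{1,\dots,L\}$ into the pairs $\{t,t+1\}$ and singletons, and write $3$ for each pair and $2$ for each singleton. On the resulting sequence the greedy test follows these intervals, and it cannot finish the last one because position $L$ carries no activation. The sequence is uncovered and has sum $2L-\alpha(k)$.

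The criterion is thus $m-2<2L-\alpha(k)$. The stated depths follow from $\alpha=0$ and $\alpha=\lfloor L/2\rfloor$. □

Profiles also refine what is known for unrestricted activations. Let $\tau_{\mathcal D}$ be the least depth when the filters may be any polynomials in $A$ and the degree matrix.

**Corollary 3.** *(a) Over graphs with $m$ stable classes on which color refinement takes $s$ rounds, $1\le s\le m-1$, the maximum of $\tau$ is $\min(s,m-s)$.*

*(b) Over graphs with $m\ge3$ stable classes, the maximum of $\tau_{\mathcal D}$ is $\lfloor(m-1)/2\rfloor$.*

*Proof.* (a) By Proposition 5, the maximum of $\tau$ for profile $d$ is $1+|\{i<s:d_i\ge2\}|$. Since $\sum_i(d_i-1)=m-1-s$, the set has at most $\min(s-1,m-1-s)$ elements. To attain this, make that many of $d_1,\dots,d_{s-1}$ equal to $2$ and the others equal to $1$, and put the remainder in $d_s$.

(b) The upper bound $\tau_{\mathcal D}\le\lfloor(m-1)/2\rfloor$ is Proposition C.2 of Anonymous (2027). For the lower bound take $d=(1,2,\dots,2,d_s)$ with $d_s\in\{1,2\}$, so that $s-1=\lfloor(m-1)/2\rfloor$. For $2\le i\le s-1$, the space $F_{i,1}$ is invariant under $B$ by slowness. By Equation (1) it is also invariant under multiplication by the degree vector $B\mathbf 1\in\mathbb K^{P_1}\subseteq F_{i,0}$. Any activation sends features in $F_{i,1}$ into $\mathbb K^{P_i}\subseteq F_{i+1,1}$. By induction, the features of layer $t\le s-2$ lie in $F_{t+1,1}\subseteq\mathbb K^{P_{s-1}}$. Hence $\tau_{\mathcal D}\ge s-1$. □

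By part (a), the depths with and without global filters add up to at most $m$. The value $\lfloor m/2\rfloor$ is where the bounds $s$ and $m-s$ cross. At the far end, every graph on which message passing needs $m-1$ layers is finished by one global layer, including all the long-refinement graphs of Kiefer & McKay (2020).

## 5 CONCLUSION

The class counts of color refinement bound the nonlinearity of each round, and for every sequence of counts one graph meets these bounds together. Different costs then select different extremal graphs. Gains of one are worst for message passing. Gains of two are worst for global filters with unrestricted activations. Gains of three are worst for quadratic activations and for the size of distinguishing trees.

Our exact values are functions of the number of stable classes. As a function of the number of vertices of a simple graph, the witness size is exponential with base at most $3^{1/3}$, and we have not determined that base.

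## AI USE STATEMENT

An AI system wrote this paper, including its proofs. They have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Theorems 1 and 2 are proved in Sections 3 and 4. Appendix A realizes the matrices by graphs, Appendix B maximizes the size of the trees, and Appendix C gives schemes of linear size. Apart from the classical formula for $g$, the only result used without proof is the upper bound in Corollary 3(b).

## REFERENCES

Anonymous. Walk counts and the depth of graph neural networks. Under review at *ICLR*, 2027.

Marek Černý and Tim Seppelt. Homomorphism indistinguishability, multiplicity automata equivalence, and polynomial identity testing, 2025. arXiv:2512.13058.

Radu Curticapean, Mingjun Liu, Daniel Neuen, and Tim Seppelt. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems, 2026. arXiv:2612.37711.

Holger Dell, Martin Grohe, and Gaurav Rattan. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018. arXiv:1802.08876.

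Zdeněk Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64(4):330–342, 2010.

Martin Grohe, Gaurav Rattan, and Tim Seppelt. Homomorphism tensors and linear equations. In *ICALP*, 2022. arXiv:2111.11313.

Andrzej Grzesik, Daniel Král', and Oleg Pikhurko. Forcing generalized quasirandom graphs efficiently, 2023. arXiv:2303.04041.

Sammy Khalife and Amitabh Basu. On the power of graph neural networks and the role of the activation function, 2023. arXiv:2307.04661.

Sandra Kiefer and Brendan D. McKay. The iteration number of colour refinement. In *ICALP*, 2020. arXiv:2005.10182.

Moritz Lichter and Harry Vinall-Smeeth. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability, 2026. arXiv:2611.03579.

John W. Moon and Leo Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3:23–28, 1965.

Christopher Morris, Martin Ritzert, Matthias Fey, William L. Hamilton, Jan Eric Lenssen, Gaurav Rattan, and Martin Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

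Daniel Neuen and Tim Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. In *LICS*, 2026. arXiv:2601.18602.

David E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree, 2022. arXiv:2206.10321.

Tim Seppelt. An algorithmic meta theorem for homomorphism indistinguishability. In *MFCS*, 2024. arXiv:2402.08989.

Keyulu Xu, Weihua Hu, Jure Leskovec, and Stefanie Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

## A REALIZATION

This appendix justifies computing with matrices. It uses the circulant construction of Anonymous (2027, Proposition C.1).

Let $M$ be a symmetric nonnegative integer matrix on an ordered set $\Omega$ with at least two points. Let $N$ be even and larger than every entry. On $\Omega\times\mathbb Z_N$, join $(u,z)$ to $(v,z+j)$ for $u<v$ and $0\le j<M_{uv}$. Also join $(u,z)$ to $(u,z\pm j)$ for $1\le j\le\lfloor M_{uu}/2\rfloor$, and to $(u,z+N/2)$ if $M_{uu}$ is odd.

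The graph is simple, and $(u,z)$ has exactly $M_{uv}$ neighbors in $\{v\}\times\mathbb Z_N$. If all entries are at least $2$, then each set $\Omega\times\{z\}$ is a clique with an edge to the next one, so the graph is connected.

Define the lift $(\Phi f)_{(u,z)}=f_u$. It satisfies
$$\Phi\mathbf 1=\mathbf 1,\qquad\Phi(ff')=(\Phi f)(\Phi f'),\qquad A\Phi=\Phi M,\qquad\langle\mathbf 1,\Phi f\rangle=N\langle\mathbf 1,f\rangle.$$
Hence the partitions $\chi_i$, the vectors $h_T$, the degree vector and the spaces $X_t$ of the graph are the lifts of those of $M$, and tree counts are multiplied by $N$. When two matrices are compared, we use the same $N$ for both.

## B THE LARGEST UNAVOIDABLE TREE

This appendix carries out the optimization behind Corollary 1(b).

**Lemma B.1.** *Over compositions $d$ of $r$, the largest number of vertices of $T(d)$ is $\nu(r)$. For $m\ge4$, over compositions $d$ of $m-1$, the largest number of edges of $\mathsf V(d)$ or $\mathsf E(d)$ is $5\nu(m-3)<3.1\cdot3^{m/3}$.*

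*Proof.* *Ratios.* Put $\theta_r=\nu(r)/\nu(r-1)$. Then $\theta_1,\dots,\theta_5=2,\frac32,\frac53,\frac75,\frac{11}7$. From $r=5$ on, the sequence $2\nu(r)+1$ reads $23,33,47,69,\dots$ and triples every three steps. So for $r\ge6$,
$$\theta_r=\frac{3^jy-1}{3^jx-1}\quad\text{for some }j\ge0\text{ and }(x,y)\in\{(23,33),(33,47),(47,69)\}.$$
This lies between $y/x$ and $(y-1)/(x-1)$, hence in $[\frac75,\frac32]$. Thus $\theta_r\ge\frac75$ for $r\ge1$, $\theta_r\le\frac53$ for $r\ge2$, and $\theta_r\le\frac32$ for $r\ge6$.

*Rooted trees.* Since $|T_i|=1+d_i|T_{i-1}|$, it suffices to show that
$$\nu(r)=1+\max_{1\le e\le r}e\,\nu(r-e)\qquad(r\ge1).$$
For $r=1,\dots,7$ the maxima are $1,2,4,6,10,15,22$, as required. For $r\ge8$, passing from $e$ to $e+1$ multiplies the term by $(e+1)/(e\,\theta_{r-e})$. This factor is at least $1$ for $e\le2$ and less than $1$ for $e\ge3$. The maximum is therefore $3\nu(r-3)$.

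*Unrooted trees.* The tree $\mathsf V(d)$ has $(2d_s+1)|T_{s-1}|$ edges. The tree $\mathsf E(d)$ has $2d_s|T_{s-1}|+1$, which is no more. So we maximize $(2e+1)\,\nu(m-1-e)$ over $1\le e\le m-1$. Passing from $e$ to $e+1$ multiplies this by $(2e+3)/((2e+1)\,\theta_{m-1-e})$. The factor is at least $1$ for $e=1$ and at most $1$ for $e\ge2$, so the maximum is $5\nu(m-3)$.

Finally, $2\nu(r)+1<3.7\cdot3^{r/3}$ holds for $r\le7$ by inspection, and then for all $r$ by tripling. This gives the numerical bound. □

## C SCHEMES OF LINEAR SIZE

Splitting singletons off a tail makes the entries of $a_i$ grow with $m$. Here we keep them bounded by splitting classes evenly, in breadth-first order.

**Proposition C.1.** *For every even $m\ge4$, the composition $(2,\dots,2,1)$ of $m-1$ has a scheme on at most $6m$ points for which $B$ and $B'$ have entries in $\{2,\dots,36\}$. Both are realized on at most $228m$ vertices.*

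*Proof.* Let $s=m/2$. List the words over $\{0,1,2\}$ as $w_1,w_2,\dots$, by length and then lexicographically, starting with the empty word. Put $\ell=|w_s|$ and $\Omega=\{0,1,2\}^{\ell+1}\times\{\pm1\}$. All $(3^\ell-1)/2$ shorter words precede $w_s$, so $3^\ell<2s$ and $|\Omega|\le6m$.

Let $\Omega_w$ be the set of points whose word begins with $w$, and put $C_i=\Omega_{w_i}$. For $i<s$ set
$$b_i=\mathbf 1_{\Omega_{w_i1}}-\mathbf 1_{\Omega_{w_i2}},\qquad a_i=\mathbf 1_{\Omega_{w_i1}}+\mathbf 1_{\Omega_{w_i2}}-2\cdot\mathbf 1_{\Omega_{w_i0}}.$$
Let $a_s=b_s$ equal the sign coordinate on $C_s$ and zero elsewhere. Every word is listed after its prefixes, so $C_i$ is a class of $P_{i-1}$. This is a scheme, and each $a_i$ is orthogonal to $F_{i,d_i-1}$.

Fix $u,v\in\Omega$, and suppose that $(a_{i-1})_u(b_i)_v\ne0$ with $1<i<s$. Then $u$ begins with $w_{i-1}$, and $v$ begins with $w_i$ followed by a nonzero letter. There are two cases.

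- If $w_i$ is longer than $w_{i-1}$, then $w_i=0^r$, and $r$ is the length of the initial run of zeros in $v$.
- Otherwise $w_{i-1}=p\,j\,2^r$ and $w_i=p\,(j+1)\,0^r$ for a word $p$ and a letter $j$. Here $p$ is the longest common prefix of $u$ and $v$, and $r$ is the length of the run of zeros in $v$ after position $|p|+1$.

In each case $u$ and $v$ determine $i$. Counting $i=1$ and $i=s$ as well, the sum $\sum_i(a_{i-1})_u(b_i)_v$ has at most four nonzero terms, each of absolute value at most $2$. So $|B_{uv}-c|\le16$ and $|B'_{uv}-c|\le17$. Take $c=19$, and take $N=38$ in Appendix A. □

The graph realizing $B$ has $\tau=m/2$ by Proposition 5. Each class of $P_s$ has at most six points, so the quotient matrix of its stable coloring has entries at most $216$. Extremal quotients with bounded entries therefore exist for every even $m$, a question raised in Remark C.1 of Anonymous (2027). Unlike the three examples listed there, ours need not be symmetric, since the classes differ in size.
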